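# The Complexity of Clearing Markets under Logical Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandholm and Suri showed that XOR-constraints and a cap on the number of winners make markets hard to clear even when bids are divisible. They left other side constraints open. We treat every *logical* side constraint, meaning every closed constraint that depends only on which of $n$ regulated bids are rejected, partly accepted, or fully accepted. Such a constraint has some number $N$ of maximal acceptance patterns, or *scenarios*. Given their list, a market can be cleared with $N$ linear programs.

We show that enumeration is essentially optimal, constraint by constraint, when the market may also contain unregulated divisible bids. For any class of constraints written as AND/OR circuits, combinatorial auctions are polytime clearable if and only if the scenarios can be listed in polytime. If $N$ is superpolynomial in the circuit size, time $N^{1-\epsilon}$ times a polynomial is impossible. These two results assume nonuniform, almost-everywhere forms of the exponential time hypothesis (ETH) and of its strong version, respectively.

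Unconditionally, for each such circuit, some auction of polynomial size needs a linear program with $N^{1-o(1)}$ inequalities. However the constraint is written, all markets under it have polynomial-size linear programs if and only if $N$ is polynomial. Finally, if all bids are regulated and indivisible, a constraint that makes free-disposal auctions easy can leave $n^{\Theta(\log n)}$ outcomes, and under the same form of ETH no more.

## 1 Introduction

Real marketplaces restrict who may win and in what combinations. Sandholm and Suri [18] studied how such side constraints affect the complexity of clearing. Linear constraints keep markets with divisible bids easy. XOR-constraints and a cap on the number of winners make them $\mathcal{NP}$-complete. One artificial equality constraint makes even markets with indivisible bids easy.

That work raises three questions. Where does the cutoff lie for other constraints? Which constraints that count partly accepted bids as winners can be encoded in a small linear program? How much freedom can a constraint leave while making indivisible bids easy?

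The dichotomy theorems for constraint satisfaction [5; 20] do not answer these questions. They concern fixed relations that can be applied any number of times, so a small gadget suffices for hardness. A market rule is one global constraint, applied once. For XOR-constraints, a graph with $N$ maximal independent sets has an induced matching of size $\Omega(\log N/\log n)$ [2], and there is a related result for exclusions of bounded size [24]. This approach loses a logarithmic factor in the exponent, so it cannot locate the polynomial cutoff.

Tight bounds are known for particular problems, such as $k$-dominating set [17], and for particular polytopes [3; 13]. Balas's formulation for a union of polytopes [1] is known to be optimal in a different sense: for certain pairs of polytopes, its number of variables cannot be substantially reduced [7]. To our knowledge, no earlier result gives a tight bound for each constraint in a general class.

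In this paper we show that one number, the count $N$ of scenarios, governs the complexity. The main idea is to make the market verify that its own acceptance pattern is maximal. This forces certain divisible bids to take only the values 0 and 1, and to name the scenario. Further divisible bids can then compute any function of that name that has a small circuit. Hashing the name yields $\log N$ nearly free bits, whatever the shape of the constraint.

We first define logical constraints. We then treat clearing time and the size of linear programs, and finally markets in which all bids are indivisible. Logarithms are base 2.

## 2 Logical Side Constraints

In this section we define the markets and constraints that we study.

**Definition 1 (MARKET)** *A market has bids $j$ with prices $p_j$ and acceptance levels $x_j\in[0,1]$, and a list of linear constraints (supply constraints and linear side constraints). Its* size *is the number of bids plus the number of constraints. To* clear *it is to find a feasible outcome maximizing $\sum_j p_jx_j$, or to report that none exists.*

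*In an* auction, *each bid asks for a set of items at a nonnegative integer price. The only linear constraints are that the acceptance levels of the bids on each item sum to at most 1.*

Thus an auction is a continuous combinatorial auction with free disposal. Data are rational in statements about running time and may be real in statements about the size of linear programs.

**Definition 2 (LOGICAL CONSTRAINT)** *A logical constraint on $n$ bids is a nonempty union $F$ of faces of $[0,1]^n$. A market under $F$ must also satisfy $(x_1,\dots,x_n)\in F$. These $n$ bids are* regulated, *and any others are* unregulated. *A* scenario *is a maximal face contained in $F$. The number of scenarios is $N$.*

These are exactly the nonempty closed sets in which membership depends only on whether each $x_j$ is 0, 1, or strictly between. Closedness ensures that an optimum is attained. The nonlinear constraints below, all from [18], are examples.

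| Constraint | $N$ |
|---|---|
| All $n$ bids are indivisible | $2^n$ |
| At most $k$ of the $n$ bids win | $\binom nk$ |
| XOR-constraints along the edges of a graph | number of maximal independent sets |
| Indivisible bids, all accepted equally | $2$ |

Within one scenario, clearing is a linear program. So, given the list of scenarios, $N$ linear programs clear any market.

Let $E$ be the set of the $2n$ *conditions* "$x_j=0$" and "$x_j=1$". For $e\in E$, let $d_e(x)$ be $x_j$ or $1-x_j$, respectively, so that $e$ fails exactly when $d_e(x)>0$. For a face $S$, let $U_S$ be the set of conditions that fail at its center, and let $u_S\in\{0,1\}^E$ be the indicator vector of $U_S$. Then $S\subseteq S'$ if and only if $U_S\subseteq U_{S'}$. In particular, the sets $U_S$ of distinct scenarios are incomparable.

**Definition 3 (RULE)** *A rule $\phi$ is a circuit of binary AND and OR gates whose inputs are conditions or constants. It defines the logical constraint consisting of the points at which it is true, which we assume nonempty. We write $|\phi|$ for $n+1$ plus the number of gates.*

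Every logical constraint can be written as a rule. Threshold functions have AND/OR circuits of polynomial size. So any AND/OR combination of XOR-constraints, indivisibility requirements, and caps on the winners in given groups has a small rule.

One can also let an AND/OR circuit combine $n$ arbitrary linear inequalities that are supplied with the market. Our results in Sections 3 and 4 apply to this setting, with $N$ the number of minimal sets of inequalities that satisfy the circuit. Enumeration still works, and the lower bounds hold because the $j$th inequality can be $x_j\le0$.

## 3 Side Constraints under which the Continuous Case Is Hard

In this section we show that every rule with $N$ scenarios can encode satisfiability on $\lfloor\log N\rfloor$ variables.

### 3.1 Making an Auction Name Its Scenario

**Definition 4 (SELECTOR)** *Consider a system of linear constraints on variables in $[0,1]$, among them $x\in[0,1]^n$ and $y\in[0,1]^E$. It is a* selector *for $F$ if the values of $y$ in its solutions with $x\in F$ are exactly the vectors $u_S$ of the scenarios $S$.*

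A *clause* is an inequality $\ell_1+\dots+\ell_r\ge1$, where each literal $\ell_i$ is $v$ or $1-v$ for a variable $v\in[0,1]$. Literals may repeat. For example, $w\le a$, $w\le a+b$, and $y_e\le2d_e(x)$ are clauses.

The next lemma combines the linear relaxation of a monotone circuit (see [14]) with an idea related to Berkowitz's pseudo-complements [4]: on a suitable antichain, negation can be computed monotonically.

**Lemma 3.1** *Given a rule $\phi$, a selector consisting of clauses can be constructed in polytime.*

PROOF. Exchange AND with OR, and true with false, in $\phi$. This gives a monotone circuit $g$ on subsets of $E$ such that $x\notin F$ if and only if $g(U)=1$, where $U$ is the set of conditions that fail at $x$.

For each $e\in E$, make a copy of $g$ with a new variable for each gate. In this copy, input $e$ is the constant 1, and every other input $f$ is $y_f$. Constants are variables fixed by one-literal clauses. For a gate $w$ with inputs $a,b$, impose $w\le a$ and $w\le b$ if it is an AND gate, and $w\le a+b$ if it is an OR gate. Let $o_e$ be the output of the copy. Finally, impose

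$$y_e\le 2d_e(x),\qquad y_e+o_e\ge1\qquad(e\in E).$$

Consider a solution with $x\in F$. Let $U$ be the set of conditions that fail at $x$, and let $Y=\{e:y_e>0\}$. Then $Y\subseteq U$ and $g(U)=0$. By induction over the gates, $o_e>0$ implies $g(Y\cup\{e\})=1$.

- If $e\in U$, then $Y\cup\{e\}\subseteq U$. So $o_e=0$, and hence $y_e=1$.
- If $e\notin U$, then $y_e=0$. So $o_e=1$, and hence $g(U\cup\{e\})=1$.

Let $S$ be the smallest face containing $x$, so that $U=U_S$ and $S\subseteq F$. We have shown that $y=u_S$, and that the center of every larger face violates the rule. Thus $S$ is a scenario.

Conversely, let $S$ be a scenario. Take $x$ to be its center, set $y=u_S$, and give each gate its Boolean value. For $e\in U_S$ we have $d_e(x)\ge1/2$ and $y_e=1$. For $e\notin U_S$, the set $U_S\cup\{e\}$ belongs to a larger face. The center of that face is not in $F$, so $o_e=1$. All the clauses hold. □

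We use two standard tools. The first is that linear inequalities evaluate circuits on Boolean inputs [8]. For each gate and each Boolean assignment to its two inputs, write a clause with three literals. Two of them vanish on that assignment, and the third states the correct output. If the inputs of the circuit are 0 or 1, these clauses force every gate to its correct value, and they are satisfied by those values. We call this *attaching* the circuit.

The second is hashing, as in [22]. Let $h(y)=Hy+c$ be a uniformly random affine map from $\{0,1\}^E$ to $\{0,1\}^s$ over $\mathrm{GF}(2)$. If $2^s\le N$, then for every $z\in\{0,1\}^s$,

$$\Pr[\,h(u_S)=z\text{ for some scenario }S\,]\ge1/2. \tag{1}$$

Indeed, the number $X$ of such scenarios has mean $\mu=N/2^s\ge1$. Pairwise independence gives $\mathrm E X^2\le\mu+\mu^2$, so $\Pr[X>0]\ge\mu^2/\mathrm EX^2\ge1/2$.

An outcome of an auction is *sold out* if every item is allocated in full.

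**Lemma 3.2** *From any system of clauses, one can construct in polytime an auction with a bid for each variable, and some further bids, such that:*

1. *the sold-out outcomes project exactly onto the solutions of the system;*
2. *the revenue is at most the number of items, with equality exactly for sold-out outcomes.*

PROOF. For each variable $v$, create bids $v$ and $\bar v$ and an item shared by these two. For each clause $\ell_1+\dots+\ell_r\ge1$, create bids $t_1,\dots,t_r$ and an item shared by them. For each $i$, create one more item, shared by $t_i$, the bid for the literal opposite to $\ell_i$, and a new filler bid. The price of each bid is its number of items. Revenue is then the total quantity sold, which gives 2.

In a sold-out outcome, $\bar v=1-v$, $t_i\le\ell_i$, and $\sum_it_i=1$. So each clause holds. Conversely, given a solution, set $\bar v=1-v$ and $t_i=\ell_i/\sum_j\ell_j$, and let the fillers take what remains. □

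**Theorem 3.3** *There is a randomized polytime algorithm that takes a rule $\phi$ and a Boolean circuit $\psi$ with $s$ inputs, and produces an auction under $\phi$ with these properties.*

1. *Every feasible sold-out outcome contains a satisfying assignment of $\psi$.*
2. *If $\psi$ is satisfiable and $2^s\le N$, then a feasible sold-out outcome exists with probability at least $1/2$.*

PROOF. Take the selector of Lemma 3.1. Draw $h$, attach a circuit for $\psi(h(y))$, and add a clause that requires output 1. Apply Lemma 3.2, with $x_1,\dots,x_n$ as the regulated bids.

In a feasible sold-out outcome, $y$ is some $u_S$. So the attached circuit is evaluated correctly, and the bids that hold $h(y)$ satisfy $\psi$. Conversely, every scenario with $\psi(h(u_S))=1$ yields a feasible sold-out outcome. Now apply (1) to a satisfying assignment. □

The same construction works without free disposal, where only sold-out outcomes are feasible. It also works for reverse auctions, where the cost is at least the number of items, with equality exactly when each item is covered once.

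### 3.2 The Cutoff

The exponential time hypothesis, ETH, says that for some $\delta>0$, 3-SAT on $s$ variables cannot be decided in time $2^{\delta s}$. Its strong version, SETH, says that for each $\epsilon>0$ there is a $k$ for which $k$-SAT cannot be decided in time $2^{(1-\epsilon)s}$ [11]. We take both to apply to randomized algorithms.

An arbitrary class of rules may have its hard members at rare sizes, and they may be hard to find. We therefore also use stronger forms, **ETH⁺** and **SETH⁺**. These exclude algorithms that succeed for infinitely many $s$, even when given advice that depends only on $s$. The length of the advice counts toward the running time.

**Definition 5 (AUCTION($\mathcal C$))** *For a class $\mathcal C$ of rules: given $\phi\in\mathcal C$ and an auction under $\phi$, clear the auction.*

**Theorem 3.4** *Suppose that $N$ is not bounded on $\mathcal C$ by any polynomial in $|\phi|$. Suppose also that AUCTION($\mathcal C$) can be solved in time $N^\gamma$ times a polynomial in the input length, where $\gamma\ge0$. Then $\gamma\ge\delta$ under ETH⁺, and $\gamma\ge1$ under SETH⁺.*

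PROOF. For each $i$, choose a rule in $\mathcal C$ with $N>|\phi|^i$, and let $s=\lfloor\log N\rfloor$. Then $s\to\infty$ and $|\phi|=2^{o(s)}$. Use $\phi$ as advice for $k$-SAT on $s$ variables, where $k$ is fixed.

Theorem 3.3 gives an auction of size $2^{o(s)}$. By Lemma 3.2, clearing it finds a sold-out outcome if one exists. A constant number of repetitions decides the formula with bounded error, in time $2^{(\gamma+o(1))s}$. □

**Theorem 3.5** *Assume ETH⁺. For every class $\mathcal C$ of rules, the following are equivalent.*

1. *All markets under rules in $\mathcal C$ can be cleared in polytime.*
2. *AUCTION($\mathcal C$) can be solved in polytime.*
3. *The scenarios of a given $\phi\in\mathcal C$ can be listed in time polynomial in $|\phi|$.*

PROOF. Enumeration shows that 3 implies 1, and 2 is a special case of 1.

Assume 2. By Theorem 3.4, $N$ is polynomial in $|\phi|$. Start with the selector of Lemma 3.1, convert it to an auction, and clear the auction. If the outcome is sold out, it names a scenario $S$. If $U_S=E$, then $S$ is the whole cube and the only scenario. Otherwise add the clause $\sum_{e\notin U_S}y_e\ge1$ and repeat. By incomparability, this clause excludes $u_S$ and no other scenario. So at most $N+1$ auctions of polynomial size list all the scenarios. □

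For example, maximal independent sets can be listed in polynomial time per set [21]. So, under ETH⁺, a class of XOR-graphs keeps auctions with divisible bids easy exactly when its graphs have polynomially many maximal independent sets.

For regularly growing families, the standard assumptions suffice.

**Theorem 3.6** *Let $\phi_n$ be a rule on $n$ bids, constructible in time polynomial in $n$, with $N_n$ scenarios. Let $\mathcal C=\{\phi_n\}$.*

1. *If $N_n\ge2^{n^a}$ for some $a>0$ and all large $n$, then AUCTION($\mathcal C$) is $\mathcal{NP}$-hard under randomized reductions.*
2. *If $\log N_n/\log n\to\infty$ and $\log N_{n+1}/\log N_n\to1$, then Theorem 3.4 holds with ETH and SETH in place of ETH⁺ and SETH⁺.*

PROOF. For 1, apply Theorem 3.3 with $n=\lceil s^{1/a}\rceil$.

For 2, fix $\eta>0$. Given a formula on $s$ variables, run the reduction and the clearing algorithm for every $n\le2^{\eta s}$. Stop each run after $2^{(\gamma+\eta)s}$ steps, and accept only if a satisfying assignment is found. The least $n$ with $N_n\ge2^s$ satisfies $N_n=2^{(1+o(1))s}$ and $n=2^{o(s)}$. For large $s$, this $n$ is therefore tried and its run finishes. With a constant number of repetitions, the formula is decided in time $2^{(\gamma+2\eta+o(1))s}$. Since $\eta$ is arbitrary, the claim follows. □

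Under SETH, then, auctions in which $n$ bids form XOR-triples cannot be cleared in time $3^{(1-\epsilon)n/3}$ times a polynomial. A cap of $\lfloor n/2\rfloor$ winners among $n$ bidders similarly excludes time $2^{(1-\epsilon)n}$. If the cap must count every bidder, give all unregulated bids to one extra bidder and raise the cap by one. That bidder wins in every sold-out outcome.

## 4 Side Constraints that Can Be Encoded in a Linear Program

Sandholm and Suri observed that their hard constraints have no small linear encoding unless $\mathcal P=\mathcal{NP}$. In this section we determine, with no complexity assumption, which logical constraints have one.

**Definition 6 (ENCODING)** *The* hull *of a market under $F$ is the convex hull of its feasible outcomes. An* encoding *of a polytope $K$ is a linear system whose solution set maps affinely onto $K$. The least number of inequalities in an encoding is the extension complexity $\mathrm{xc}(K)$.*

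An encoding of the hull clears the market at all prices. We use three known facts.

- Taking a face or an affine image does not increase $\mathrm{xc}$.
- For nonempty polytopes $K_i$, $\mathrm{xc}(\mathrm{conv}\bigcup_iK_i)\le\sum_i(\mathrm{xc}(K_i)+1)$ [1].
- If affine functions $f_a$ are nonnegative on $K$, and $v_b\in K$, then the matrix $(f_a(v_b))$ is a sum of at most $\mathrm{xc}(K)+1$ nonnegative rank-one matrices [23; 9].

By the second fact, a market of size $m$ under $F$ has an encoding with at most $N(2m+1)$ inequalities.

### 4.1 Constraints Written as Rules

We need a hard polytope whose vertices are computed by a circuit of size polynomial in $\log N$. The dimensions of the polytopes in [3; 13] are too large for this. We therefore adapt the induction of Kaibel and Weltge [12] for the unique disjointness matrix [9] to lopsided disjointness [16].

Let $q=2^t$ with $t\ge1$. For $z\in[q]^k$, let $v(z)$ list the indicators of the events "$z_i=a$ and $z_j=b$", for all $i,j\in[k]$ and $a,b\in[q]$.

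**Lemma 4.1** *If $Z\subseteq[q]^k$ and $|Z|\ge q^k/2$, then $K_Z=\mathrm{conv}\{v(z):z\in Z\}$ satisfies*

$$\mathrm{xc}(K_Z)+1\ge\frac12\left(\frac q{2t+1}\right)^k.$$

PROOF. For $\mathbf A=(A_1,\dots,A_k)$ with $A_i\subseteq[q]$, let $\mathrm{miss}(\mathbf A,z)$ be the number of $i$ with $z_i\notin A_i$. The quantity $(\mathrm{miss}(\mathbf A,z)-1)^2$ is an affine function of $v(z)$, and that function is nonnegative on $K_Z$.

Call $(\mathbf A,z)$ *good* if it has no miss. Call a family of good pairs *clean* if $\mathrm{miss}(\mathbf A,z')\ne1$ for any two of its members $(\mathbf A,z)$ and $(\mathbf A',z')$. Apply the third fact above. The support of each rank-one term is a rectangle in which no pair has exactly one miss. So the good pairs with $z\in Z$ are covered by at most $\mathrm{xc}(K_Z)+1$ clean families.

Draw $z$ uniformly from $[q]^k$. Then draw each $A_i$ independently and uniformly among the sets containing $z_i$. The covered pairs have probability at least $1/2$. It suffices to show that a clean family $R$ has probability at most $\alpha^k$, where $\alpha=(2t+1)/q$. We use induction on $k$. The case $k=0$ is trivial.

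Write a good pair as $(\omega,A,a)$. Here $\omega$ is a good pair on the first $k-1$ coordinates, and $a\in A$ is the last coordinate. Let $\mathcal A_\omega$ be the collection of sets $A$ that occur with $\omega$ in $R$, and let $B_\omega$ be the set of symbols $a$ that do. Every $A\in\mathcal A_\omega$ contains $B_\omega$, since otherwise two members of $R$ would give exactly one miss.

Given $\omega$, the probability of $R$ is at most

$$\frac2q\cdot|B_\omega|\cdot\frac{|\mathcal A_\omega|}{2^q}.$$

If $|B_\omega|\le t$, this is at most $(2t/q)\,|\mathcal A_\omega|/2^q$. Otherwise $|\mathcal A_\omega|/2^q\le2^{-t-1}$, and it is at most $|B_\omega|/q^2$. Adding the two bounds and averaging over $\omega$ gives

$$\Pr[R]\le\frac{2t}q\cdot\frac1{2^q}\sum_{A\subseteq[q]}\Pr_\omega[A\in\mathcal A_\omega]+\frac1q\cdot\frac1q\sum_{a\in[q]}\Pr_\omega[a\in B_\omega].$$

When two members of $R$ share $A$, or share $a$, their last coordinate contributes no miss. So each family $\{\omega:A\in\mathcal A_\omega\}$ and each family $\{\omega:a\in B_\omega\}$ is clean. By induction, every probability on the right is at most $\alpha^{k-1}$. Hence $\Pr[R]\le\alpha^k$. □

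**Lemma 4.2** *Any selector for $F$ can be extended by $n^{O(1)}$ variables and clauses so that its hull under $F$ has extension complexity at least $N^{1-o(1)}$. The $o(1)$ term depends only on $N$.*

PROOF. We may assume that $N$ is large. Put $t=\lceil\log\log N\rceil$ and $k=\lfloor(\log N)/t\rfloor$, and identify $\{0,1\}^{tk}$ with $[q]^k$. By (1) and averaging, some affine map $h$ sends the vectors $u_S$ onto a set $Z$ with $|Z|\ge q^k/2$.

Since $N\le3^n$, both $q$ and $k$ are $O(n)$. So $v(h(y))$ has a circuit of size $n^{O(1)}$. Attach it. The resulting hull projects onto $K_Z$, and the bound of Lemma 4.1 is $N^{1-O((\log t)/t)}$. □

**Theorem 4.3** *For every rule $\phi$, there is an auction under $\phi$, of size polynomial in $|\phi|$, for which every encoding of the hull has at least $N^{1-o(1)}$ inequalities.*

PROOF. Apply Lemmas 3.1, 4.2, and 3.2, in that order. The feasible sold-out outcomes maximize revenue, so their convex hull is a face of the auction's hull. This face projects onto the hull in Lemma 4.2. □

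### 4.2 Arbitrary Logical Constraints

We now drop the requirement that $F$ have a small rule. Any general method for clearing markets under $F$ can itself be used to build a selector.

The *probe market* has bids $x\in[0,1]^n$ and $y\in[0,1]^E$. Its only linear constraints are $y_e\le2d_e(x)$. Give $x$ price zero, and give $y$ a strictly positive price vector $w$. If $x$ lies in a scenario $S$, then $y\le u_S$, and equality is possible at the center of $S$. So the optimal revenue is $\max_Sw\cdot u_S$, and every optimal $y$ is a maximizing $u_S$.

**Lemma 4.4** *Let $w_e(y)=1+(2n-1)y_e$. The inequalities $y_e\le2d_e(x)$, together with*

$$\max_S\;w(y)\cdot u_S\le2n\sum_{e\in E}y_e, \tag{2}$$

*form a selector for $F$. The maximum is over the scenarios.*

PROOF. The inequality for scenario $S$ can be rewritten as

$$\sum_{e\in U_S}(1-y_e)\le2n\sum_{e\notin U_S}y_e.$$

If $x\in S$, the right side is zero, so $y=u_S$.

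Conversely, let $x$ be the center of a scenario $S'$, and let $y=u_{S'}$. For $S=S'$, both sides are zero. For $S\ne S'$, the left side is at most $2n$. The right side is at least $2n$, because $U_{S'}\not\subseteq U_S$. □

**Theorem 4.5** *Let $F_n$ be any logical constraint on $n\ge2$ bids, with $N_n$ scenarios. The following are equivalent.*

1. *There is a constant $c$ such that, for every $n$, each market of size $m$ under $F_n$ has an encoding with at most $m^c$ inequalities.*
2. *$N_n$ is bounded by a polynomial in $n$.*

PROOF. Since $m\ge n$, the bound $N_n(2m+1)$ shows that 2 implies 1.

Assume 1, with $c\ge1$. The probe market has size $O(n)$. After eliminating equations, its hull can be written as $\{C\lambda+c_0:D\lambda\le b\}$ with $\rho=n^{O(c)}$ inequalities. Let $p(y)=(0,w(y))$. By linear programming duality, (2) holds if and only if some $\pi\in\mathbb R^\rho$ satisfies

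$$\pi\ge0,\qquad D^\top\pi=C^\top p(y),\qquad b\cdot\pi+c_0\cdot p(y)\le2n\sum_ey_e.$$

This system is linear in $(y,\pi)$. After discarding dependent equations, it has size $O(\rho+n)$. Only the finitely many vectors $y=u_S$ need to remain feasible, so we can bound $\pi$ and rescale it to lie in $[0,1]^\rho$.

By Lemma 4.4, we now have a selector of size $n^{O(c)}$. Lemma 4.2 extends it to a market of size $n^{O(c)}$ whose hull needs $N_n^{1-o(1)}$ inequalities. Applying 1 a second time gives $N_n^{1-o(1)}\le n^{O(c^2)}$. □

The same argument classifies clearing time for arbitrary logical constraints when linear constraints may be generated on demand. A *succinct market* gives its linear constraints through a Boolean circuit, together with a unary bound on their bit length. The circuit either approves a proposed outcome or returns a violated inequality. It accepts points of the polynomial bit length needed by the ellipsoid method, which then optimizes over the inequalities in polytime [10].

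**Theorem 4.6** *Assume ETH⁺, and let $F_n$ be any sequence of logical constraints. Succinct markets under $F_n$ can be cleared by circuits of polynomial size if and only if $N_n$ is bounded by a polynomial in $n$.*

PROOF. If $N_n$ is polynomial, hard-wire the scenarios and run the ellipsoid method in each.

Conversely, suppose that polynomial-size clearing circuits exist. Given $y\in[0,1]^E$, clearing the probe market at prices $w(y)$ finds the maximizing scenario in (2). So the selector of Lemma 4.4 is a succinct market with a circuit of size $n^{O(1)}$.

For a 3-SAT formula $\psi$ on $s=\lfloor\log N_n\rfloor$ variables, attach $\psi(h(y))$ as in Theorem 3.3, and require output 1. Clear the resulting market with a second clearing circuit. With the two clearing circuits as advice, this decides $\psi$ in randomized time $n^{O(1)}$. If $N_n$ is not polynomially bounded, that time is $2^{o(s)}$ along an infinite sequence of $s$, contrary to ETH⁺. □

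## 5 Side Constraints under which the Binary Case Is Easy

The lower bounds so far use unregulated divisible bids. In this section the market has exactly $n$ bids, all indivisible, and the constraint is any nonempty set $F_n\subseteq\{0,1\}^n$. Thus $N_n=|F_n|$.

The easy constraint of [18] has two outcomes. We determine how far that number can grow. The upper bound uses shattering, in the way it was used for ranges of mechanisms in [15].

**Theorem 5.1** *Some constraint with $N_n=n^{\Theta(\log n)}$ makes binary auctions with free disposal polytime clearable. Under ETH⁺, every constraint that does so has $N_n=n^{O(\log n)}$.*

PROOF. Require that at most $k=\lfloor\log n\rfloor$ bids be rejected. This is an acceptance ratio constraint in the sense of [18], and it has $n^{\Theta(\log n)}$ outcomes. Use the standard search tree for vertex cover: while two unrejected bids share an item, branch on which one to reject, up to depth $k$. There are at most $n$ leaves. Every feasible outcome rejects all the bids rejected at some conflict-free leaf. Prices are nonnegative, so the best such leaf is optimal.

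For the upper bound, the Sauer–Shelah lemma [19] gives a set $D$ of $d$ bids on which $F_n$ takes all $2^d$ patterns, with $N_n\le(n+1)^d$. Given a graph on $D$, create an item for each edge, requested by its two ends. Give every bid a private item as well. Bids in $D$ have price 1, and the others have price 0. The optimal revenue is the size of a largest independent set.

The sparsification lemma [11] reduces 3-SAT on $s$ variables, in time $2^{\delta s/2}s^{O(1)}$, to at most $2^{\delta s/2}$ formulas with $O(s)$ clauses. Each reduces to independent set on at most $\kappa s$ vertices, for a constant $\kappa$. Take $s=\lfloor d/\kappa\rfloor$, pad the graphs with isolated vertices, and use $n$ and $D$ as advice. If $d/\log n$ is unbounded, polytime clearing decides 3-SAT in time $2^{(\delta/2+o(1))s}$ for infinitely many $s$. So $d=O(\log n)$. □

In an exchange, bid $j$ buys $\lambda_j^i$ units of item $i$, or sells if $\lambda_j^i<0$. With free disposal, each item imposes $\sum_j\lambda_j^ix_j\le0$. For all sufficiently permissive constraints, enumeration is again optimal.

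**Theorem 5.2** *Assume SETH⁺, and suppose that $\log N_n/\sqrt{n\log n}$ is unbounded. For no $\epsilon>0$ can binary exchanges with free disposal under $F_n$ be cleared in time $N_n^{1-\epsilon}$ times a polynomial in the input length.*

PROOF. Put $\sigma=\log N_n$, and pass to a subsequence on which $\sqrt{n\log n}=o(\sigma)$. Some bid $j_0$ is accepted in at least $(N_n-1)/n$ outcomes. Let $F'$ be the set of these outcomes.

Split the bids into $r=\lceil\sqrt{n/\log n}\rceil$ blocks of size at most $b=\lceil\sqrt{n\log n}\rceil$. View $F'$ as the leaves of a tree whose nodes at depth $i$ are the occurring assignments to the first $i$ blocks.

We prune the tree from the bottom up, so that all nodes at depth $i-1$ have the same number $2^{k_i}$ of children. At level $i$, group those nodes by the integer part of the logarithm of their number of children. Keep the group with the most leaves, and keep exactly $2^{k_i}$ children of each node in it. The subtrees below are already of equal size, so this loses a factor of at most $2(b+1)$. Hence

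$$\sum_ik_i\ge\log|F'|-r\log(2b+2)=\sigma-o(\sigma).$$

Now hash each block separately, as is done for block sources [6]. Let $s_i=\max(0,k_i-\lceil\log(2n)\rceil)$, and let $h_i$ be a random function from the assignments of block $i$ to $\{0,1\}^{s_i}$. The children of a given node miss a given value with probability at most $e^{-2n}$. There are at most $4^n$ pairs of a node and a value at this level. So some $h_i$ maps the children of every node at depth $i-1$ onto $\{0,1\}^{s_i}$.

It follows that $h=(h_1,\dots,h_r)$ maps $F'$ onto $\{0,1\}^s$, where $s=\sum_is_i=\sigma-o(\sigma)$. The tables of the $h_i$ have total size $2^{o(s)}$. They serve as advice, together with $n$ and $j_0$.

Let $\psi$ be a $k$-SAT formula on these $s$ bits. Each clause of $\psi(h(x))$ depends on at most $k$ blocks. For each assignment $a$ to those blocks that falsifies the clause, create an item with the constraint

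$$\sum_{j:a_j=1}x_j-\sum_{j:a_j=0}x_j-(|a|-1)\,x_{j_0}\le0,$$

where $|a|$ is the number of ones in $a$. When $x_{j_0}=1$, this excludes exactly the binary vectors that agree with $a$. Give bid $j_0$ price 1 and the others price 0. Surplus 1 is attainable if and only if $\psi$ is satisfiable.

The exchange has size $2^{kb}n^{O(k)}=2^{o(s)}$. The assumed algorithm would therefore decide $k$-SAT in time $2^{(1-\epsilon+o(1))s}$, for every fixed $k$ and infinitely many $s$. This contradicts SETH⁺. □

## 6 Conclusions and Future Research

When unregulated divisible bids are allowed, the cost of a logical side constraint is governed by its number of scenarios. For the size of linear programs, the polynomial cutoff is unconditional and holds for every logical constraint. For clearing time it rests on ETH⁺, and covers all rules in explicit markets and all logical constraints in succinct markets. For rules, the exponent of enumeration is optimal: unconditionally for linear programs, and under SETH⁺ for time.

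We have not classified clearing time in explicit markets for logical constraints that lack small AND/OR circuits. Nor have we found the exact cutoff for purely binary markets, where Theorem 5.1 leaves the range between polynomial and $n^{O(\log n)}$ outcomes undecided.

Constraints with fixed thresholds strictly between 0 and 1 need a different measure. Consider $2n$ bids $(a,b)$, and require that some $a_j$ lie in $[1/3,2/3]$, or else that $b$ be the rounding of $a$. No convex subset of this set contains two of the $2^n$ binary points $(a,a)$, because the point one sixth of the way between them is excluded. Yet $n+2$ linear programs clear any market. First optimize without the constraint. If that optimum violates it, optimize in each of the $n$ bands, and in the optimum's own rounding cell with $b$ fixed accordingly. Any other feasible outcome is matched or beaten by a point where its segment to the first optimum meets a band. Finding the right measure for such constraints is open.
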